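\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{A Short Proof of the Excess Risk Bound for\\ Single Index Models in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Single Index Model (SIM) predicts a response by applying an unknown monotone function to a linear score. Ganti, Rao, Willett and Nowak bounded the excess risk of SILO, an algorithm for sparse SIMs that minimizes a linear loss and then fits the monotone function. Their proof passes through recovery of the weight vector. We give a short proof that needs no recovery: exchanging two Gaussian variables shows that the excess linear loss already controls the excess squared loss. The only other tools are a Chernoff bound and the Vapnik--Chervonenkis inequality. The argument also improves the dependence on the sample size from $n^{-1/4}$ to $n^{-1/2}$ and removes the dependence on the signal strength.
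\end{abstract}

\section{Introduction}
\label{sec:intro}

In a generalized linear model, a response $y\in\R$ depends on features $x\in\R^d$ through
\begin{equation}
\label{eq:sim}
\E[y\mid x]=g_\star(w_\star^\top x),
\end{equation}
where the monotone transfer function $g_\star$ is given. When $g_\star$ must be learned together with $w_\star$, one speaks of a \emph{Single Index Model (SIM)}. Ganti, Rao, Willett and Nowak~\cite{grwn} studied SIMs with Gaussian features, an $s$-sparse $w_\star$, and $n\ll d$ samples. Their main theorem bounds the excess risk of an algorithm called SILO, with only polylogarithmic dependence on $d$. Their second theorem carries the bound over to two iterative variants, iSILO and ciSILO.

Their proof first shows that the estimate $\hat w$ is near $w_\star$. It then moves the fitted function from the direction $\hat w$ to the direction $w_\star$, applies a chaining bound there, and moves it back. We work in the direction $\hat w$ throughout. This paper contributes the following.
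\begin{enumerate}
\item We show, in one chain of inequalities, that every $w$ in the unit ball admits a transfer function whose excess risk is at most twice the excess linear loss of $w$. SILO minimizes the empirical version of this linear loss.
\item We deduce the main theorem of~\cite{grwn} for the same algorithm and under the same assumptions. The bound obtained is the stronger $\tilde O(\sqrt{(s+k)/n})$, where $k$ is the sparsity of $\hat w$.
\item We derive the corresponding guarantees for iSILO and ciSILO.
\end{enumerate}

Section~\ref{sec:model} recalls the model and the algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The complete proof of the main theorem is in Appendices~\ref{app:prelim} and~\ref{app:main}. Appendices~\ref{app:dev} and~\ref{app:iter} treat the iterative variants.

\subsection{Related work}

Kalai and Sastry~\cite{ks} and Kakade et al.~\cite{kkks} gave efficient algorithms for low dimensional SIMs. From their analyses we take the inequality $(f(a)-f(b))^2\le (f(a)-f(b))(a-b)$ for nondecreasing $1$-Lipschitz $f$. The convex program in SILO is due to Plan and Vershynin~\cite{pv}, as is the step of comparing its empirical and expected objectives. They use that comparison to bound $\|\hat w-w_\star\|_2$, whereas we use it to bound the risk.

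Later papers on monotone SIMs analyze other estimators: least squares~\cite{bdj}, the Lasso followed by isotonic regression~\cite{neykov}, and iterative hard thresholding~\cite{dsbr}. The sequel~\cite{grbwn} to~\cite{grwn} is algorithmic and experimental. We know of no other proof of the SILO bound. Closest to our Lemma~\ref{lem:swap} are the Gaussian error bounds in~\cite{zwdd,wzdd}, which control the squared loss by the angle to $w_\star$ and a smoothed derivative of $g_\star$. Those papers also smooth the transfer function with Gaussian noise.

The remaining devices are classical. The exchange of two variables is the basic identity for Stein's exchangeable pairs. Integration over level sets comes from the theory of VC-major classes~\cite[Section 2.6]{vw}, and the fact that a monotone SIM has halfspaces as level sets is used, for example, in~\cite{bm}. Appendix~\ref{app:dev} uses Maurey's sampling argument~\cite{pisier}.

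\paragraph{The LPAV:}
Let $\cG$ be the class of nondecreasing $1$-Lipschitz functions $\R\to[0,1]$. On input $(p_i,y_i)\in\R\times[0,1]$, $i\le n$, the Lipschitz Pool Adjacent Violators routine of~\cite{kkks} minimizes $\sum_i(z_i-y_i)^2$ subject to $0\le z_j-z_i\le p_j-p_i$ whenever $p_i\le p_j$. It returns the piecewise linear interpolant $\hat g$ of the points $(p_i,z_i)$, extended by constants. The optimal $z_i$ lie in $[0,1]$, since otherwise clipping them would preserve the constraints and lower the objective. Also, each $g\in\cG$ gives a feasible $z$. Hence
\begin{equation}
\label{eq:lpav}
\hat g\in\arg\min_{g\in\cG}\ \sum_{i=1}^n(g(p_i)-y_i)^2 .
\end{equation}

\section{Statistical model and algorithms}
\label{sec:model}

The training data $(x_1,y_1),\dots,(x_n,y_n)$ are independent copies of a pair $(x,y)$ that satisfies~\eqref{eq:sim}. Write $h_{g,w}(x)=g(w^\top x)$ and $h_\star=h_{g_\star,w_\star}$. All three algorithms below are from~\cite{grwn}.

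\subsection{SILO}
Put
\[
\cW=\{w\in\R^d:\|w\|_2\le1,\ \|w\|_1\le\sqrt s\},\qquad
\hat v=\frac1n\sum_{i=1}^n y_ix_i,\qquad v=\E[yx].
\]
SILO returns $\hat h=h_{\hat g,\hat w}$, computed in two steps from the same sample.
\begin{enumerate}
\item Let $\hat w$ be any minimizer of the linear loss $-\hat v^\top w$ over $w\in\cW$.
\item Let $\hat g$ be the output of the LPAV with $p_i=\hat w^\top x_i$.
\end{enumerate}

\subsection{iSILO and ciSILO}
Both variants start from $\hat h$ and run $T$ rounds on the training data. A round updates $w$ by a proximal step and then refits $g\in\cG$, using the LPAV in iSILO and a different quadratic program in ciSILO. This produces $2T+1$ candidates $h_{g,w}$ with $g\in\cG$, one of which is $\hat h$. The output $\hat h_T$ is the candidate with the least squared error on an independent validation sample. As in~\cite{grwn}, that sample has size $n$. We need nothing else about the updates.

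\section{Theoretical analysis of SILO and its iterative variants}
\label{sec:theory}

Let $\err(h)=\E(h(x)-y)^2$, where the expectation is over a fresh pair $(x,y)$. Since $h_\star(x)=\E[y\mid x]$, the excess risk is
\[
\cE(h):=\err(h)-\err(h_\star)=\E(h(x)-h_\star(x))^2 .
\]
We keep the assumptions of~\cite{grwn}, in which $s$ and $k$ are positive integers.
\begin{enumerate}
\item[A1.] $x\sim N(0,I_d)$.
\item[A2.] Equation~\eqref{eq:sim} holds and $y\in[0,1]$.
\item[A3.] $g_\star$ is nondecreasing and $1$-Lipschitz.
\item[A4.] $\|w_\star\|_0\le s$, $\|w_\star\|_2\le1$ and $\|\hat w\|_0\le k$.
\end{enumerate}
In~\cite{grwn}, A3 says ``monotonic'', and the hypothesis $\theta>0$ below excludes the nonincreasing case. Throughout, $\delta\in(0,1)$ and
\[
L=\log(8nd/\delta).
\]
The notation $\tilde O$ suppresses polylogarithmic factors in $n,d,1/\delta,s,k$.

\begin{thm}
\label{thm:main}
Under A1--A4, with probability at least $1-\delta$, the output of SILO satisfies
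\begin{equation}
\label{eq:new}
\cE(\hat h)\le 12\sqrt{\frac{sL}{n}}+34\sqrt{\frac{(k+2)L}{n}} .
\end{equation}
In particular, if $\theta=\E_{\mu\sim N(0,1)}[g_\star(\mu)\mu]>0$, then the bound of~\cite[Theorem 1]{grwn} holds:
\begin{equation}
\label{eq:old}
\cE(\hat h)=\tilde O\left(\frac{(s+k)\log(2d)}{\theta}\sqrt{\frac sn}+\frac1{\sqrt\theta}\Big(\frac sn\Big)^{1/4}\sqrt{(s+k)\log(2d)}\right).
\end{equation}
\end{thm}

\paragraph{Proof Sketch:}
Some $g\in\cG$ makes $\cE(h_{g,\hat w})$ at most twice the excess linear loss of $\hat w$ (Lemma~\ref{lem:swap}). That excess is at most $2\sqrt s\,\|\hat v-v\|_\infty$, which is small (Lemma~\ref{lem:mean}). On the sample, $\hat g$ does at least as well as $g$. This comparison transfers to the population because the level sets of both predictors are sparse halfspaces (Lemma~\ref{lem:vc}).

\begin{thm}
\label{thm:iter}
Let $\hat h_T$ be the output of iSILO or ciSILO initialized by SILO, and let $R$ be the right side of~\eqref{eq:new}. Under A1--A4, with probability at least $1-2\delta$, both of the following hold.
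\begin{enumerate}
\item[(a)] $\cE(\hat h_T)\le R+\sqrt{2\log((8T+4)/\delta)/n}$.
\item[(b)] If the weight vector of $\hat h_T$ lies in $\cW$, then $\cE(\hat h_T)\le R+80(s/n)^{1/4}\sqrt L$.
\end{enumerate}
In particular, when $\theta>0$, the bound~\eqref{eq:old} holds for $\hat h_T$ if its weight vector lies in $\cW$ or if $T\le e^{\sqrt n}$.
\end{thm}

\paragraph{Proof Sketch:}
The validation error of $\hat h_T$ is at most that of $\hat h$. We pass to true errors by a union bound over the candidates in (a), and by a uniform bound over $\cW$ in (b).

\paragraph{Remarks:}
Theorem 2 of~\cite{grwn} bounds $\cE(\hat h_T)$ by the right side of~\eqref{eq:old} plus two nonnegative terms. Its proof assumes that the returned weight vector lies in $\cW$; see Lemma 6 there and the comment after it. Part (b) recovers that theorem for every $T$ under the same assumption. Part (a) makes the assumption unnecessary for $T\le e^{\sqrt n}$. We do not claim a bound free of $T$ without it.

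\paragraph{The constant $\theta$:}
Recovering the direction of $w_\star$ becomes harder as $g_\star$ flattens, which is why $1/\theta$ appears in~\eqref{eq:old}. But a flatter $g_\star$ also makes a wrong direction less costly for prediction. Lemma~\ref{lem:swap} never separates these two effects, so $\theta$ does not appear in~\eqref{eq:new}.

\paragraph{Comparison to the existing proof:}
The proof of Theorem 1 in~\cite{grwn} uses the recovery theorem~\cite[Corollary 3.1]{pv}, a projection inequality, bounds on Gaussian maxima, covering numbers of $\cG$ on a truncated domain, Dudley's entropy integral, a Rademacher generalization bound, and estimates of three perturbation terms. The proof of Theorem~\ref{thm:main} uses none of these. It also covers $\|w_\star\|_2<1$, which A4 allows, whereas the recovery theorem is stated for unit vectors.

\section{Conclusions}
\label{sec:conc}
With Gaussian features, the linear loss that SILO minimizes is a surrogate for the squared loss of the best transfer function. The excess risk bound then follows from the optimality of each of the two steps of the algorithm, whether or not $\hat w$ is close to $w_\star$.

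\appendix

\section{Preliminaries}
\label{app:prelim}

Write $P$ for expectation over $(x,y)$ and $P_n$ for the sample average. We quote the following textbook facts, which hold for every distribution~\cite[Theorem 12.5 and Chapter 13]{dgl}.

\begin{proposition}[Vapnik--Chervonenkis, Sauer]
\label{prop:vc}
If a class of sets $\cS$ picks out at most $N$ subsets from any $n$ points, then for all $\epsilon>0$,
\[
\Pr\Big(\sup_{S\in\cS}|(P-P_n)\one_S|>\epsilon\Big)\le 8Ne^{-n\epsilon^2/32}.
\]
The sets $\{z\in\R^k:a^\top z>b\}$, with $a\in\R^k$ and $b\in\R$, pick out at most $(n+1)^{k+1}$ subsets from any $n$ points.
\end{proposition}

Let $u=w_\star/\|w_\star\|_2$, or $u=e_1$ if $w_\star=0$, and let $f(t)=g_\star(\|w_\star\|_2\,t)$. Then $h_\star=h_{f,u}$. The vector $u$ is an $s$-sparse unit vector, so $u\in\cW$. The function $f$ is nondecreasing and $1$-Lipschitz by A3 and A4. It takes values in $[0,1]$ by A1, A2 and continuity. Thus $f\in\cG$.

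\begin{lemma}
\label{lem:swap}
For every $w$ with $\|w\|_2\le1$ there is $g\in\cG$ such that $\cE(h_{g,w})\le 2v^\top(u-w)$.
\end{lemma}
\begin{proof}
Let $\xi\sim N(0,1-\|w\|_2^2)$ be independent of $(x,y)$, and set $g(t)=\E f(t+\xi)$. Then $g\in\cG$, and $g=f$ if $w$ is a unit vector. The variables $A=u^\top x$ and $B=w^\top x+\xi$ are jointly Gaussian with mean $0$ and variance $1$, so $(A,B)$ and $(B,A)$ have the same law. Therefore
\[
\cE(h_{g,w})
\overset{\rm(a)}{\le}\E(f(A)-f(B))^2
\overset{\rm(b)}{\le}\E[(f(A)-f(B))(A-B)]
\overset{\rm(c)}{=}2\,\E[f(A)(A-B)]
\overset{\rm(d)}{=}2v^\top(u-w).
\]
Here (a) is Jensen's inequality in $\xi$, and (b) holds because $f$ is nondecreasing and $1$-Lipschitz. Step (c) exchanges $A$ and $B$ in the term $\E[f(B)(B-A)]$. Step (d) uses $f(A)=\E[y\mid x]$ and $\E[f(A)\xi]=0$.
\end{proof}

\begin{lemma}
\label{lem:mean}
With probability at least $1-\delta/4$, we have $\|\hat v-v\|_\infty\le\sqrt{8L/n}$.
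\end{lemma}
\begin{proof}
Let $Z\sim N(0,1)$ be a coordinate of $x$, let $\zeta=yZ$, and let $\zeta'$ be an independent copy of $\zeta$. By Jensen's inequality, symmetry, convexity of $\cosh$, and $|\zeta|\le|Z|$, in that order,
\[
\E e^{t(\zeta-\E\zeta)}\le\E e^{t(\zeta-\zeta')}=\E\cosh(t(\zeta-\zeta'))\le\E\cosh(2t\zeta)\le\E\cosh(2tZ)=e^{2t^2}
\]
for all $t\in\R$. The Chernoff and union bounds give $\Pr(\|\hat v-v\|_\infty>\epsilon)\le2de^{-n\epsilon^2/8}$. Take $\epsilon=\sqrt{8L/n}$.
\end{proof}

Let $\ell_{g,w}(x,y)=(g(w^\top x)-y)^2-y^2$. Subtracting $y^2$ does not affect comparisons between predictors.

\begin{lemma}
\label{lem:vc}
With probability at least $1-\delta/4$, for all $k\ge1$, all $g\in\cG$ and all $w$ with $\|w\|_0\le k$,
\[
|(P-P_n)\ell_{g,w}|\le\Delta_k:=17\sqrt{(k+2)L/n}.
\]
\end{lemma}
\begin{proof}
Let $\cS_k$ consist of the sets $\{(x,y):a^\top x>b,\ y>r\}$ with $\|a\|_0\le k$ and $b,r\in\R$. Put $D_k=\sup_{S\in\cS_k}|(P-P_n)\one_S|$. With $h=g(w^\top x)$, both $h$ and $y$ lie in $[0,1]$, so
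\[
\ell_{g,w}=h^2-2hy=\int_0^1 2t\,\one\{h>t,\ y>-1\}\,dt-2\int_0^1\!\!\int_0^1\one\{h>t,\ y>r\}\,dr\,dt .
\]
Since $g$ is continuous and nondecreasing, $\{h>t\}$ is a halfspace $\{w^\top x>b\}$, the empty set, or the whole space. The last two cases correspond to $a=0$. So every set in the display lies in $\cS_k$, and $|(P-P_n)\ell_{g,w}|\le3D_k$.

Choosing a support, a halfspace on that support, and a threshold $r$, we see that $\cS_k$ picks out at most $d^k(n+1)^{k+1}(n+1)\le(2nd)^{k+2}$ subsets from $n$ points. By Proposition~\ref{prop:vc},
\[
\Pr\Big(D_k>\sqrt{32(k+2)L/n}\Big)\le8\,(2nd\,e^{-L})^{k+2}=8(\delta/4)^{k+2}.
\]
These probabilities sum over $k\ge1$ to at most $\delta/6$, and $3\sqrt{32}<17$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Suppose that the events of Lemmas~\ref{lem:mean} and~\ref{lem:vc} hold, and let $g$ be given by Lemma~\ref{lem:swap} for $w=\hat w$. Since $u\in\cW$, the first step of SILO ensures $\hat v^\top(u-\hat w)\le0$. Also $\|u-\hat w\|_1\le2\sqrt s$. Hence
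\[
\cE(h_{g,\hat w})\le2v^\top(u-\hat w)\le2(v-\hat v)^\top(u-\hat w)\le4\sqrt s\,\|v-\hat v\|_\infty\le12\sqrt{sL/n}.
\]
By~\eqref{eq:lpav}, the second step ensures $P_n\ell_{\hat g,\hat w}\le P_n\ell_{g,\hat w}$. Lemma~\ref{lem:vc} is uniform, so it applies to both of these data-dependent predictors and gives
\[
\cE(\hat h)-\cE(h_{g,\hat w})=P\ell_{\hat g,\hat w}-P\ell_{g,\hat w}\le2\Delta_k .
\]
Adding the two displays proves~\eqref{eq:new}.

By A3, $\theta=\E[(g_\star(\mu)-g_\star(0))\mu]\le\E\mu^2=1$. Moreover $n^{-1/2}\le(s/n)^{1/4}$. So the right side of~\eqref{eq:new} is at most a universal constant times $\sqrt L$ times the second term in~\eqref{eq:old}. \qed

\section{Large Deviation Guarantees for the Iterative Variants}
\label{app:dev}

The next lemma extends Lemma~\ref{lem:vc} from sparse vectors to $\cW$. It is needed only for Theorem~\ref{thm:iter}(b).

\begin{lemma}
\label{lem:l1}
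With probability at least $1-\delta/2$, for all $g\in\cG$ and $w\in\cW$,
\[
|(P-P_n)\ell_{g,w}|\le40(s/n)^{1/4}\sqrt L .
\]
\end{lemma}
\begin{proof}
The standard bounds on Gaussian maxima give $P\|x\|_\infty\le\sqrt{2\log(2d)}\le\sqrt{2L}$, and $\max_i\|x_i\|_\infty\le\sqrt{2L}$ except with probability $2nde^{-L}=\delta/4$. Assume this event and that of Lemma~\ref{lem:vc}.

Since $\|w\|_1\le\sqrt s$, the vector $w$ is the mean of a distribution on $\{0,\pm\sqrt s\,e_1,\dots,\pm\sqrt s\,e_d\}$. Let $\tilde w$ be the average of $m=\lceil\sqrt{sn}\,\rceil$ independent draws from it. Then $\|\tilde w\|_0\le m$. For fixed $x$, the variable $\tilde w^\top x$ has mean $w^\top x$ and variance at most $s\|x\|_\infty^2/m$. The loss is $2$-Lipschitz in $w^\top x$, so
\[
|\ell_{g,w}-\E_{\tilde w}\ell_{g,\tilde w}|\le2\sqrt{s/m}\,\|x\|_\infty
\]
pointwise. Using $m+2\le4\sqrt{sn}$, we obtain
\[
|(P-P_n)\ell_{g,w}|\le\Delta_m+4\sqrt{2sL/m}\le(34+4\sqrt2)(s/n)^{1/4}\sqrt L. \qedhere
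\]
\end{proof}

Using this lemma in place of Lemma~\ref{lem:vc} in Appendix~\ref{app:main} gives $\cE(\hat h)\le12\sqrt{sL/n}+80(s/n)^{1/4}\sqrt L$. Thus~\eqref{eq:old} holds even without the assumption $\|\hat w\|_0\le k$.

\section{Proof of Theorem~\ref{thm:iter}}
\label{app:iter}

By Theorem~\ref{thm:main}, $\cE(\hat h)\le R$ except with probability $\delta$. Condition on the training sample. This fixes the $2T+1$ candidates, and the validation error of $\hat h_T$ is at most that of $\hat h$.

Squared losses lie in $[0,1]$. By Hoeffding's inequality and a union bound, except with probability $\delta/2$, every candidate has validation error within $\epsilon=\sqrt{\log((8T+4)/\delta)/(2n)}$ of its true error. Then $\cE(\hat h_T)\le\cE(\hat h)+2\epsilon$, which proves (a).

Next apply Lemma~\ref{lem:l1} to the validation sample; it fails with probability at most $\delta/2$. If the weight vector of $\hat h_T$ lies in $\cW$, the lemma covers both $\hat h_T$ and $\hat h$. Then $\cE(\hat h_T)\le\cE(\hat h)+80(s/n)^{1/4}\sqrt L$, which proves (b).

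In (b), and in (a) when $T\le e^{\sqrt n}$, the term added to $R$ is $O((s/n)^{1/4}\sqrt L)$. Since $\theta\le1$, the second term of~\eqref{eq:old} absorbs it. \qed

\end{document}
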